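# Skipping Packets After They Have Been Coded: Goodput Limits of a Coded Buffer with Many Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Aoun et al. computed the goodput of a router that XORs two deadline-constrained flows in one buffer position and skips stale packets. We determine how far arbitrary codes and schedules can improve such a router when the number $k$ of flows is large. The flows are Poisson with common rate $\lambda$ and deadline $d$, and service is exponential. Each destination knows the payloads of the other flows, decoding is error-free, and headers are free. As in their model, a packet counts only through the first transmission after its arrival.

The optimal goodput per flow has three explicit limits $g_1<g_F<g_L$. One buffer position gives $g_1$, and no code does better than XOR. With $M$ positions, $M\to\infty$ and $M=o(k)$, the limit is $g_F$. For fixed $M$ the shortfall from $g_F$ is $\Theta(M^{-2})$. For payloads of at least $\log_2 k$ bits, the unlimited-buffer value $g_L$ is reached if and only if $\liminf M/k\ge 1-(1+\lambda d)e^{-\lambda d}$. All upper bounds cover nonlinear codes.

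## 1. Introduction

A router with real-time traffic has two ways to make better use of a slow link. It can drop an old packet in favour of a fresh one, and it can combine packets of different flows into one transmission. When memory is scarce, these two measures conflict. A buffer holding only $a\oplus b$ cannot replace $a$ by a fresher packet $a'$ without losing $b$.

Aoun, Beekhuizen, Argyriou, Denteneer and van der Stok [1] analyzed one way of handling this conflict, for two flows and one buffer position. An arrival is XORed into the buffer if its flow is absent, and overwrites the buffer otherwise. They report coding gains of up to about 30%, and observe that coding takes away opportunities for skipping.

In this paper we ask whether a better code can restore those opportunities, and how much memory that takes. We consider $k$ symmetric flows and $M$ buffer positions, and allow any coding operation. We keep two features of [1]: a destination knows the packets of the other flows, and a packet has only one transmission opportunity. Decoding is error-free and header information is free. Under these assumptions we prove three results.

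1. **One position.** The rule of [1], extended to $k$ flows, has goodput $O(\sqrt k)$. The optimum over all codes is $kg_1+O(\sqrt{k\ln k})$, and a periodically cleared XOR register achieves $kg_1$ (Theorem 1).
2. **Small buffers.** For fixed $M$ and large $k$, the optimum per flow is $g_F-\Theta(M^{-2})$. No buffer of size $o(k)$ exceeds $g_F$ in the limit (Theorem 2).
3. **Linear buffers.** The unlimited-buffer value $g_L$ requires $(1-(1+\lambda d)e^{-\lambda d}-o(1))k$ positions. This many suffice if payloads have at least $\log_2k$ bits (Theorem 3).

The constructions in the first two results work for every $k$. The matching upper bounds are asymptotic and do not determine the optimum for $k=2$.

Section 2 distinguishes the forms of skipping available in a coded buffer. Section 3 reviews related work, and Section 4 defines the model. Sections 5, 6 and 7 treat the three buffer sizes, and Section 8 concludes.

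## 2. Buffer Models and Types of Skipping

A router may store native packets and code them when it transmits. Any packet can then be dropped at any time, but each packet needs its own position. Alternatively, as in [1], the router may store coded data, so that one position serves many flows.

A coded buffer can skip packets in three ways. It can *refuse* a packet on arrival. It can *clear* a position, losing everything coded into it. Finally, it can *cancel* one packet from a combination while keeping the others. Refusing and clearing need no extra memory, and they let the router send the first packet of each flow in a time window. Cancellation lets it send the last one. The subscripts of $g_F$ and $g_L$ stand for "first" and "last".

In every scheme of [1], a packet either leaves in the first transmission that starts after its arrival or is lost. We call this service *gated*, and we use it for all buffer sizes. Remark 3 gives a parameter range in which the gap between small and large buffers provably persists without gating.

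## 3. Related Work

The closest work is that of Aoun et al. [1], who derive exact goodput expressions for particular policies. Katti et al. [2] developed opportunistic XOR coding for wireless networks. In their wheel topology, many flows cross at one relay and each destination overhears the other sources. This is the side information assumed here. Hsu et al. [3] optimized how long a relay should wait for a coding partner, and Chen and Saeedi Bidokhti [4] studied the effect of coding on information freshness. Both keep native packets available at the encoder.

Lun et al. [5] analyzed random linear coding with finite memory. Haeupler and Médard [6] showed that one stored packet per node often suffices for efficient dissemination. Their receivers want all the packets, so stale packets never have to be removed. We know of no earlier goodput bound for arbitrary codes in which buffer size limits the replacement of stale packets.

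Several of our tools are borrowed. Waiting rules of the form $\max(S,w)$ appear in the work of Yates [7] and Sun et al. [8]. The polymatroid view of entropy is due to Fujishige [9]. Counting sets through short descriptions is the sample compression argument of Littlestone and Warmuth [10]. The sequential exposure in Section 7 is modelled on the sampling lemma of Karger, Klein and Tarjan [11]. The cancellation step in that section is Forney's erasure update for Reed–Solomon syndromes [12].

## 4. System Model

Packets of $k\ge2$ flows arrive as independent Poisson processes, each of rate $\lambda$. A packet must be delivered within $d$ time units of its arrival. Payloads are bit strings of a fixed length, viewed as elements of a finite field $\mathbb F$. The server sends one *frame*, an element of $\mathbb F$, at a time. Services are non-preemptive, independent and exponential with rate $\mu$. The server may idle.

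The buffer holds an element of $\mathbb F^M$. At each arrival, it is replaced by an arbitrary function of its content and the new payload. A frame is an arbitrary function of the buffer content. Operations at other instants can be postponed to the next arrival or frame.

These functions and the transmission times may depend on the *timing history*, but not on payloads. The timing history consists of past arrival times with their flow labels, past service starts and completions, and a random seed. It is available to the router and the destinations at no cost. Destination $i$ knows the payloads of all flows other than $i$.

**Cycles.** A cycle runs from one service start, taken as time $0$, to the next, at time $T$. The service in progress ends at $S\sim\mathrm{Exp}(\mu)$, so $T\ge S$. Let $Z_t$ be the buffer content at time $t$, and let $Y$ be the frame started at $T$.

By gating, only packets arriving in $(0,T]$ count for $Y$. For upper bounds we may therefore reveal all earlier payloads to the destinations and set them to zero. From now on, "packet" means a packet of the current cycle.

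A frame or buffer content *carries* a packet of flow $i$ if, together with the payloads of the other flows, it determines that packet's payload for all payload values. We then also say that flow $i$ is carried. We use the following property repeatedly.

> **(P)** An element of $\mathbb F$ that carries a packet is a bijective function of that packet's payload when the other flows are fixed. It depends on no other packet of the same flow.

Indeed, with the other flows fixed, the decoder maps $\mathbb F$ onto $\mathbb F$ and is therefore a bijection. In particular, a frame carries at most one packet per flow.

A carried packet of age $a$ at time $T$ meets its deadline with probability
$$r(a)=\big(1-e^{-\mu(d-a)}\big)^+ .$$
On $(0,d)$ we have $\mu e^{-\mu d}\le|r'|\le\mu$. Let $\ell(a)$ be the number of carried packets younger than $a$. The *yield* of the frame, the sum of $r$ over its carried packets, is
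$$\Psi=\int_0^d|r'(a)|\,\ell(a)\,da. \tag{1}$$
The optimal long-run goodput is
$$\Gamma(k,M)=\sup\frac{\mathbb E[\Psi]}{\mathbb E[T]},$$
where the supremum is over rules for one cycle with $\mathbb E[T]<\infty$. Repeating a rule attains its ratio by the renewal-reward theorem. Conversely, take any policy and a horizon $\tau$, and end the last cycle as soon as the server is free after $\tau$. Summing $\mathbb E[\Psi]\le\Gamma\,\mathbb E[T]$ over the cycles bounds the expected deliveries by $\Gamma(\tau+1/\mu)+k$.

**Yield of one flow.** Sending the first, respectively the last, packet of a flow in a window of length $v$ has expected yield
$$W(v)=\int_0^v\lambda e^{-\lambda(v-a)}r(a)\,da,\qquad R(v)=\int_0^v\lambda e^{-\lambda a}r(a)\,da .$$
We have $W'=\lambda(r-W)$, and hence $(e^{\lambda v}W')'=\lambda e^{\lambda v}r'$. It follows that $W$ is increasing and concave up to
$$u^*=\frac1{\lambda+\mu}\ln\Big(1+\frac{\lambda+\mu}{\mu}\big(e^{\mu d}-1\big)\Big)<d,$$
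and decreases to zero afterwards. Also $W''(u^*)=\lambda r'(u^*)<0$.

Write $\wedge$ and $\vee$ for minimum and maximum. Put $V(v)=W(v\wedge u^*)$ and $S_P=S\bmod P$. The three limits are
$$g_1=\sup_{P>0,\,w\ge0}\frac{\mathbb E[W(S_P\vee w)]}{1/\mu+\mathbb E[(w-S_P)^+]},$$
$$g_F=\max_{w\ge0}\frac{\mathbb E[V(S\vee w)]}{\mathbb E[S\vee w]},\qquad g_L=\max_{w\ge0}\frac{\mathbb E[R(S\vee w)]}{\mathbb E[S\vee w]}.$$
Since $V<R$ on $(0,\infty)$, we have $g_F<g_L$. Theorems 1 and 2 will give $g_1<g_F$.

Let $(F,g)$ be $(V,g_F)$ or $(R,g_L)$. The function $F$ is concave and is constant beyond $d$. Let $w\le d$ maximize $F(v)-gv$, and define the *waiting loss*
$$\Lambda=\big[F(S\vee w)-g\cdot(S\vee w)\big]-\big[F(T)-gT\big].$$
By concavity, the first bracket is the maximum of $F(v)-gv$ over $v\ge S$. Its mean is therefore zero, by the definition of $g$. Thus
$$\Lambda\ge0,\qquad \mathbb E[\Lambda]=g\,\mathbb E[T]-\mathbb E[F(T)],\qquad \Lambda=g\cdot(T-S)\ \text{ if } S>d. \tag{2}$$

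**Fluctuations.** Call the multiples of $d/k$ *grid points*. Let $A(t,t')$ be the set of flows with an arrival in $(t,t']$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\lambda,\mu,d$.

**Lemma 1.** *For each grid point $t$, take a family of at most $N$ sets of flows, determined by $S$, the seed and the arrivals up to $t$. Given $S$, the following holds with probability at least $1-k^{-2}$. For all grid points $t<t'$ and all sets $C$ in the family of $t$,*
$$|C\cap A(t,t')|\le\big(1-e^{-\lambda(t'-t)}\big)|C|+\sqrt{k(\ln N+2\ln k+t'/d)} .$$

*Proof.* Given the information at $t$, the left side is binomial. For $t'=md/k$, Hoeffding's inequality bounds the failure probability by $N^{-2}k^{-4}e^{-2m/k}$. Sum over $C$, $t$ and $m$, using $\sum_m me^{-2m/k}\le k^2/4$. ∎

We use only times $t'\le T+d/k$, so the error is $O(\Delta)$, where
$$\Delta=(1+T)\sqrt{k\ln(Nk)}.$$
Pathwise estimates below are made on the event of Lemma 1. Its complement contributes at most $1/k$ to $\mathbb E[\Psi]$. For $0<a\le d$, we write $t_a$ for the last grid point not after $(T-a)^+$.

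## 5. Performance Analysis of a Single Buffer Position

### 5.1 Goodput Analysis

An *XOR rule* keeps the XOR of packets from distinct flows in one register. It may refuse a packet, add a packet of an absent flow, or clear the register.

**Theorem 1.** *In the model of Section 4 with $M=1$, every rule is matched by an XOR rule whose frame starts at the same time and carries at least the same packets. For every $k$,*
$$kg_1\le\Gamma(k,1)\le kg_1+O\big(\sqrt{k\ln k}\big).$$

*Proof.* For the lower bound, add the first packet of each flow since the last clearing, and clear every $P$ time units while the server is busy. Once the server is free, transmit as soon as the last clearing is at least $w$ old. Then $T=S+(w-S_P)^+$ and $\mathbb E[\Psi]=k\,\mathbb E[W(S_P\vee w)]$.

The upper bound takes three steps.

*Step 1: Reduction to XOR.* Consider an update $Z'=f(Z,x)$. If $Z'$ carries an earlier packet, so does $Z$, as one sees by setting $x=0$. Moreover, (P) then shows that $f(\cdot,x)$ is onto, and hence a permutation, for every $x$.

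Run an XOR register alongside the given rule. At each arrival, clear it if $Z'$ carries no earlier packet. Then add the new packet if $Z'$ carries it. Two invariants hold by induction:

- Every packet carried by the buffer is in the register.
- The buffer depends on every packet in the register, because permutations preserve dependence.

By (P) and the second invariant, a packet is added only when its flow is absent. Since $Y$ is a function of $Z_T$, the first claim of the theorem follows.

*Step 2: Replacing refusals by random clearings.* Fix an XOR rule, and let $n(t)$ be the number of packets in its register. Apply Lemma 1 to the set of all flows and to the set of absent flows. For each grid point $t\le T$,
$$k-n(T)\ge(k-n(t))e^{-\lambda(T-t)}-O(\Delta). \tag{3}$$
Also, $n=O(\Delta)$ during the $d/k$ time units after a clearing.

Introduce one independent Poisson flow of rate $\lambda$, with a *shadow register* that keeps its first packet since the shadow was last cleared. Let $m(t)$ be the probability that the shadow is occupied, given the real history. At each grid point $t\le T$, clear the shadow as follows:

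- with probability one, if the real register was cleared in $(t-d/k,t]$;
- otherwise, with the least probability that makes $m(t)\le n(t)/k$.

The coins are independent of the shadow flow. Let $U$ be the time from the last shadow clearing to $T$, counting time $0$ as a clearing.

Let $t_0$ be the last grid point with positive clearing probability. By construction, $n(t_0)\le km(t_0)+O(\Delta)$ and $1-m(T)=(1-m(t_0))e^{-\lambda(T-t_0)}$. Hence (3) gives $n(T)\le km(T)+O(\Delta)$.

Now let $p(a)$ be the conditional probability that the shadow holds, at time $T$, a packet that arrived after $t_a$. We claim that $\ell(a)\le kp(a)+O(\Delta)$. There are three cases.

- The real register was not cleared in $(t_a,T]$. Then $\ell(a)\le n(T)-n(t_a)\le k(m(T)-m(t_a))+O(\Delta)$, and $m(T)-m(t_a)\le p(a)$.
- It was cleared after $t_a$ and no later than the last grid point of the cycle. Then the shadow was also cleared after $t_a$, so $p(a)=m(T)$.
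- It was cleared after the last grid point. Then $n(T)=O(\Delta)$.

The quantity $p(a)$ exceeds the probability of holding a packet younger than $a$ by at most $\lambda d/k$. By (1),
$$\mathbb E[\Psi]\le k\,\mathbb E[W(U)]+O(\mathbb E[\Delta]). \tag{4}$$

*Step 3: Periodic clearing is optimal.* Let $w$ maximize the unimodal function $W(v)-g_1v$, and put
$$K(u)=\max_{v\ge u}\big[W(v)-g_1(v-u)\big]=W(u\vee w)-g_1(w-u)^+ .$$
Since $S_P$ has the law of $S$ given $S<P$, the definition of $g_1$ implies
$$\int_0^P\mu e^{-\mu s}\big(K(s)-g_1/\mu\big)\,ds\le0\quad\text{for all }P. \tag{5}$$
Letting $P\to0$ gives $K(0)\le g_1/\mu$. The function $K$ first increases and then decreases. So $\tilde K=K\vee K(0)$ equals $K$ on an initial interval and is at most $g_1/\mu$ afterwards. Therefore (5) also holds for $\tilde K$.

Let $U_0$ be the time from the last shadow clearing before $S$ to $S$. Either $U=U_0+T-S$ or $U\le T-S$. In both cases,
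$$W(U)-g_1(T-S)\le\tilde K(U_0).$$
Condition on all arrivals, the seed and the uniform variables that drive the coins. The clearings before $S$ then form an initial segment of a fixed sequence. Applying (5) between consecutive members of this sequence, and using memorylessness, gives $\mathbb E[\tilde K(U_0)]\le g_1/\mu$.

Thus $\mathbb E[W(U)]\le g_1\mathbb E[T]$. Substitute this into (4) and use $\mathbb E[T]\ge1/\mu$. ∎

**Remark 1.** For $k$ flows, the rule of [1] overwrites the buffer whenever the arriving flow is already present. With or without its lead-time threshold, its transmission times do not depend on the flow labels. A frame carries $j$ or more packets only if the last $j$ labels are distinct, which has probability at most $e^{-(j-1)^2/(2k)}$. Its goodput is therefore at most $\mu r(0)(1+\sqrt{\pi k/2})$.

**Remark 2.** As $\lambda\to\infty$, $W(v)\to r(v)$ for $v>0$. Taking $w=0$ and $P$ small shows that $g_1\to\mu r(0)$, which bounds the total goodput of any uncoded router. So with two flows and one position, the coding gain tends to 100%. The gains reported in [1] level off near 30%.

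### 5.2 Numerical Results

For $\lambda=\mu=d=1$ we obtain $g_1\approx0.178$, with $P\approx1.1$ and $w\approx0.5$. With 100 flows, periodic clearing delivers about 17.8 packets per time unit. By Remark 1, the overwrite rule delivers fewer than 8.6.

## 6. Performance Analysis of Small Buffers

### 6.1 Goodput Analysis

With two or more positions, a code can postpone the choice of which packets to send. The next theorem shows that this freedom cannot raise the limit above $g_F$ unless the buffer is of order $k$.

**Theorem 2.** *In the model of Section 4 there are constants $c_1,c_2,c_3>0$, depending only on $\lambda,\mu,d$, such that for $1\le M\le k$,*
$$g_F-\frac{c_1}{M^2}\le\frac{\Gamma(k,M)}k\le g_F+c_2\sqrt{\frac Mk\ln\frac{ek}M}. \tag{6}$$
*For every fixed $M$,*
$$\limsup_{k\to\infty}\frac{\Gamma(k,M)}k\le g_F-\frac{c_3}{M^2}. \tag{7}$$

We first give the construction. We then derive a constraint satisfied by every code, and use it for both upper bounds.

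#### Staggered Registers

Start a register at each multiple of $u^*/M$, reusing the oldest once all $M$ are running. Each register XORs the first packet of every flow since its start. At $T=S\vee w$, with $w$ attaining $g_F$, send the oldest register.

Its age is $T$ if $T<u^*$, and lies in $[u^*-u^*/M,u^*]$ otherwise. We have $W'(u^*)=0$, and $|W''|\le\lambda(\lambda+\mu)$ on $[0,u^*]$. The expected yield per flow is therefore at least $V(T)-\frac12\lambda(\lambda+\mu)(u^*/M)^2$. This proves the lower bound in (6).

#### A Constraint on Every Code

Fix the timing history up to some $t\le T$, and make the payloads independent and uniform. Let $X_i$ be the tuple of payloads of flow $i$ received in $(0,t]$. With entropy in base $|\mathbb F|$, define
$$h_t(I)=H\big(Z_t\mid X_j,\ j\notin I\big),\qquad h_t(i\mid I)=h_t(I\cup\{i\})-h_t(I).$$
Then $h_t(\emptyset)=0$ and $h_t\le M$. For $i\notin I$, independence shows that $h_t(i\mid I)$ is the mutual information between $X_i$ and the pair consisting of $Z_t$ and $(X_j)_{j\notin I\cup\{i\}}$. It is therefore nonnegative and nonincreasing in $I$. Summing increments gives:

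> **(R)** If $h_t(i_m\mid\{i_1,\dots,i_{m-1}\})\ge1$ for $m=1,\dots,n$, then $n\le M$.

Split the flows carried by $Y$ into two sets. The *early* set $E$ contains those whose carried packet arrived by time $t$. The *late* set $L$ contains the others.

**Lemma 2.** *Every $i\in E$ satisfies $h_t(i\mid L)\ge1$. If $M\le k$, there is also a family of at most $(ek/M)^M$ sets, determined by $h_t$ alone, that contains a set $C$ with $L\subseteq C$ and $C\cap E=\emptyset$.*

*Proof.* Set all payloads arriving after $t$ to zero, so that $Y$ is a function of $Z_t$. By (P), $Y$ does not depend on $X_j$ for any $j\in L$. Changing these tuples one at a time, we can set them all to zero without changing $Y$.

Hence destination $i\in E$ still decodes correctly if it uses zero in place of each $X_j$, $j\in L$. One payload in $X_i$ is thus a function of $Z_t$ and $(X_j)_{j\notin L\cup\{i\}}$. This gives $h_t(i\mid L)\ge1$.

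Starting from $B=\emptyset$, add elements $j\in L$ with $h_t(j\mid B)\ge1$ for as long as possible. By (R), $|B|\le M$. The set $C=\{j:h_t(j\mid B)<1\}$ contains $L$. It avoids $E$ because $B\subseteq L$. There are at most $\sum_{m\le M}\binom km\le(ek/M)^M$ possible sets $B$. ∎

#### The Ages in a Frame

Take a grid point $t\in[T-2d,T]$, and let $t'$ be the first grid point after $T$. Let $G$ be a set of flows determined at time $t$. Apply Lemma 1 to the sets $C\cap G$, with $C$ ranging over the family of Lemma 2. Writing $A=A(t,t')$ and rearranging,
$$|C\cap G\cap A|\le\big(e^{\lambda(t'-t)}-1\big)\,|(C\cap G)\setminus A|+O(\Delta).$$
For the separating set $C$, we have $L\subseteq C\cap A$, and the flows in $C\setminus A$ are not carried. Therefore
$$|L\cap G|\le\big(e^{\lambda(T-t)}-1\big)\,\#\{\text{uncarried flows in }G\setminus A(t,T)\}+O(\Delta). \tag{8}$$
In words, a frame can contain many fresh packets only if it leaves many flows out.

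Let $n$ be the number of carried flows, and let $b(a)$ be the number of uncarried flows that have a packet younger than $a$. Taking $t=t_a$ and $G$ the set of all flows gives
$$\ell(a)\le\big(e^{\lambda(a\wedge T)}-1\big)\big(k-n-b(a)\big)+O(\Delta). \tag{9}$$
Define $u\in[0,\infty]$ by $k-n=ke^{-\lambda u}$. Let
$$\varphi_v(a)=e^{-\lambda v}\big(e^{\lambda(a\wedge v)}-1\big),\qquad\text{so that}\qquad W(v)=\int_0^d|r'(a)|\varphi_v(a)\,da .$$
Combining (9) with $\ell(a)\le n$ gives $\ell(a)\le k\varphi_{u\wedge T}(a)+O(\Delta)$. By (1),
$$\Psi\le kW(u\wedge T)+O(\Delta)\le kV(T)+O(\Delta). \tag{10}$$
Here $\ln(Nk)\le2M\ln(ek/M)$. Taking expectations and applying (2) proves the upper bound in (6).

#### The Loss for Fixed $M$

The idea is that a nearly optimal frame must use a window of length close to $u^*$. Preparing for many possible transmission times then violates (R).

Suppose that, along a sequence $k\to\infty$, there are rules with $\mathbb E[\Psi]\ge k(g_F-\eta)\mathbb E[T]$. We show that $\eta=\Omega(M^{-2})$. We may assume $\eta\le g_F/2$, so that $\Psi\le k$ gives $\mathbb E[T]\le2/g_F$. Put
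$$D=\big(V(T)-\Psi/k\big)^++\Lambda .$$
By (2) and (10), $\mathbb E[D]=O(\eta)+o(1)$.

Set $J=2M$ and
$$\delta=\frac{u^*\wedge(d-u^*)}{40J},\qquad \tau_j=d+\frac{u^*}4+8j\delta\quad(1\le j\le J).$$
The density of $S$ is bounded below on $(d,2d)$. We can therefore choose $s_j\in(\tau_j,\tau_j+\delta)$ with
$$\sum_j\mathbb E[D\mid S=s_j]=O(\eta/\delta)+o(1). \tag{11}$$
Run the rule once for each value $S=s_j$, with the same arrivals and seed. The runs agree up to time $d$, so they share $h_d$. Let $D_j,E_j,L_j$ refer to run $j$, with the early and late sets taken at $t=d$.

*A run with small loss.* Let $\varepsilon>0$ be a small constant, independent of $M$, and suppose $D_j\le\varepsilon\delta^2$. By (2), $T\in[\tau_j,\tau_j+2\delta]$. By (1) and (9),
$$k\big(W(u^*)-W(u)\big)+\int_0^{u\wedge d}|r'(a)|(e^{\lambda a}-1)b(a)\,da+\int_{u\wedge d}^d|r'(a)|\big(n-\ell(a)\big)\,da\le\varepsilon\delta^2k+o(k).$$
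All three terms are nonnegative. Since $W$ is unimodal and $W''(u^*)<0$, the first term forces $|u-u^*|\le\delta$.

The function $b$ is nondecreasing and $n-\ell$ is nonincreasing. Restrict the integrals to $(u^*-2\delta,u^*-\delta)$ and $(u^*+\delta,u^*+2\delta)$. For large $k$ this gives
$$b(u^*-2\delta)=O(\varepsilon\delta k),\qquad n-\ell(u^*+2\delta)=O(\varepsilon\delta k). \tag{12}$$

Let $G_j$ consist of the flows that have exactly one arrival in $(0,d]$, located in $(\tau_j-u^*+4\delta,\ \tau_j-u^*+5\delta]$. Let $G_j^+=G_j\cap A(d,d+u^*/4)$. The sets $G_j^+$ are disjoint, and each has size $\Omega(\delta k)$ with probability tending to one. In run $j$ we have three facts.

- Every flow in $G_j$, or in some $G_l^+$, has a packet younger than $u^*-2\delta$. By (12), only $O(\varepsilon\delta k)$ of these flows are uncarried.
- For $l<j$, the packet of a flow of $G_l$ in $(0,d]$ has age at least $u^*+3\delta$. By (12), only $O(\varepsilon\delta k)$ such flows in total lie in $E_j$.
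- By the first fact and (8), with $G=G_j$ and $t=d$, we have $|L_j\cap G_j|=O(\varepsilon\delta k)$.

Consequently,
$$|G_j^+\setminus E_j|+\sum_{l<j}|G_l^+\setminus L_j|=O(\varepsilon\delta k). \tag{13}$$

*Comparing the runs.* Choose $i_l$ uniformly from $G_l^+$ for each $l$. Call $j$ *good* if $i_j\in E_j$ and $i_l\in L_j$ for all $l<j$. By (13), for small $\varepsilon$, an index with $D_j\le\varepsilon\delta^2$ is good with probability at least $3/4$.

By Lemma 2, the flows $i_j$ with $j$ good satisfy the hypothesis of (R). So at most $M=J/2$ indices are good. It follows that
$$\sum_j\mathbb P(D_j>\varepsilon\delta^2)\ge J/3-o(1).$$
Markov's inequality and (11) now give $\eta=\Omega(J\delta^3)=\Omega(M^{-2})$. This proves (7) and completes the proof of Theorem 2. ∎

### 6.2 Numerical Results

For $\lambda=\mu=d=1$ we obtain $u^*\approx0.745$, $g_F\approx0.194$ and $g_L\approx0.215$. In the limit of many flows, a sublinear buffer improves on one position by at most about 9%. An unlimited buffer adds a further 11%.

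## 7. Skipping After Coding

### 7.1 Goodput Analysis

Storing the latest unexpired packet of every flow takes about $(1-e^{-\lambda d})k$ positions. A coded buffer needs room only for those packets that will be superseded before they expire, although it cannot know which ones they are. Define
$$\beta^*=1-(1+\lambda d)e^{-\lambda d}.$$

**Theorem 3.** *In the model of Section 4, $\Gamma(k,M)\le kg_L+O(\sqrt{k\ln k})$ for every $M$. If $|\mathbb F|\ge k$ for each $k$, then for any sequence of buffer sizes $M_k$,*
$$\frac{\Gamma(k,M_k)}k\to g_L\quad\Longleftrightarrow\quad\liminf_{k\to\infty}\frac{M_k}k\ge\beta^* .$$
*The forward implication holds for payloads of any length.*

*Proof.* Let $\Psi^*\ge\Psi$ be the yield of a frame that carries the last packet of every flow at time $T$. Lemma 1, applied to the set of all flows, gives
$$\Psi^*\le k\int_0^d|r'(a)|\big(1-e^{-\lambda(a\wedge T)}\big)da+O(\Delta)=kR(T)+O(\Delta). \tag{14}$$
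Together with (2), this proves the first claim.

#### Sufficiency

Assign distinct elements $\alpha_i\in\mathbb F$ to the flows. Fix $J$, divide the cycle into slots of length $\delta=d/J$, and put $z=e^{-\lambda\delta}$. Each slot opens a *bank* of $q=\lceil k(1-z)(1-z^J)\rceil$ registers. The bank is discarded $J$ slots after it opens. It stores
$$y_m=\sum_i c_i\alpha_i^m x_i,\qquad 0\le m<q,$$
where the sum is over the packets in the bank, at most one per flow, and $\alpha_i^0=1$.

The first packet of flow $i$ in a slot enters that slot's bank with $c_i=1$. Further packets of the flow in that slot are refused. When the packet enters, any older bank containing flow $i$ performs
$$y_m\leftarrow y_{m+1}-\alpha_iy_m\quad(0\le m<q-1),\qquad q\leftarrow q-1 .$$
This multiplies each coefficient $c_l$ by $\alpha_l-\alpha_i$. It cancels flow $i$, keeps all other coefficients nonzero, and releases one register.

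At $T=S\vee w$, with $w$ attaining $g_L$, send the sum of the registers $y_0$ of the open banks. This frame contains at most one packet per flow and carries each of them. If the last packet of a flow is younger than $d-\delta$, the carried packet is at most $\delta$ older. Otherwise the last packet has yield at most $\mu\delta$. Hence $\Psi\ge\Psi^*-k\mu\delta$.

It remains to count registers. The number of cancellations in a bank during the first $m$ slots after its own is binomial with parameters $k$ and $(1-z)(1-z^m)$. For fixed $S$, the law of large numbers gives two facts with probability tending to one. No bank runs out of registers, since $1-z^{J-1}<1-z^J$. The total occupancy stays below $(\beta_J+o(1))k$, where
$$\beta_J=(1-z)(1-z^J)+\sum_{m=1}^{J-1}(1-z)\big(z^{m-1}-z^J\big).$$
As $J\to\infty$, we have $\beta_J\to\beta^*$.

Given $\varepsilon>0$, choose $J$ with $(1-\varepsilon)\beta_J<\beta^*$ and $\mu\delta<\varepsilon$. Apply the scheme to $\lfloor(1-\varepsilon)k\rfloor$ of the flows. Send an empty frame if a bank runs out or the buffer overflows. By dominated convergence over $S$, the goodput per flow is at least $g_L-O(\varepsilon)-o(1)$.

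#### Necessity

Suppose that $\mathbb E[\Psi]/(k\,\mathbb E[T])\to g_L$. Then $\mathbb E[T]$ is bounded. Put $D=(\Psi^*-\Psi)/k+\Lambda$. By (2) and (14), $\mathbb E[D]\to0$. In the rest of the proof, $o(k)$ is meant in probability.

Fix $J$ and put $\delta=d/J$. For $1\le j\le J-2$, choose $s_j\in(d+(j-1)\delta,\ d+j\delta)$ with $\mathbb E[D\mid S=s_j]\to0$. Couple the runs with $S=s_j$ as in Section 6. They share $h=h_d$ and have early and late sets $E_j,L_j$ at time $d$. In run $j$, the transmission time $T_j$ satisfies $T_j-s_j\to0$ in probability, and $\Psi^*-\Psi=o(k)$.

Now let $G_j$ be the set of flows whose last arrival in $(0,d]$ lies in $((j+1)\delta,(j+2)\delta]$. Define
$$G=\bigcup_jG_j,\qquad A^*=\bigcup_j\big(G_j\cap A(d,s_j)\big).$$
We need two estimates.

**(a)** $|A(d,s_j)\setminus L_j|=o(k)$. Fix $\eta>0$. With probability tending to one, $T_j<2d$. A flow outside $L_j$ with an arrival in $(d+\eta,s_j]$ then contributes at least $\eta\mu e^{-\mu d}$ to $\Psi^*-\Psi$. At most $\lambda\eta k+o(k)$ flows have an arrival in $(d,d+\eta]$, and $\eta$ is arbitrary.

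**(b)** $|G_j\setminus(A^*\cup E_j)|=o(k)$. Only $o(k)$ flows have an arrival in $(s_j,T_j]$. Every other flow in this set is uncarried. Once $T_j\le s_j+\delta/2$, it contributes at least $r(d-\delta/2)>0$ to $\Psi^*-\Psi$.

Order $G$ so that $G_1$ comes first, then $G_2$, and so on. For a set $\Xi$ of flows, let
$$Q(\Xi)=\Big\{i\in G:\ h\big(i\mid\{l\in A^*\setminus\Xi:\ l\text{ precedes }i\}\big)<1\Big\}.$$
Take $\Xi_0=\bigcup_j(A(d,s_j)\setminus L_j)$, which has size $o(k)$ by (a). If $i\in G_j$, its predecessors in $A^*\setminus\Xi_0$ all lie in $L_j$. By Lemma 2, $Q(\Xi_0)$ therefore avoids $G_j\cap E_j$. So (b) gives
$$|Q(\Xi_0)\setminus A^*|=o(k). \tag{15}$$

Thus membership in $Q(\Xi_0)$ predicts a future arrival almost without error. We show that this forces $Q(\Xi_0)$ to be small.

Condition on the history up to time $d$, and fix $\Xi$. Reveal membership in $A^*$ one flow at a time, in the chosen order. Whether $i\in Q(\Xi)$ is known before flow $i$ is revealed. The conditional probability that $i\notin A^*$ is at least $\kappa=e^{-\lambda d}$. Since $1-\kappa(1-e^{-1})\le e^{-\kappa/2}$,
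$$\mathbb E\Big[\exp\Big(\frac\kappa2|Q(\Xi)|-|Q(\Xi)\setminus A^*|\Big)\Big]\le1 .$$
For $0<\varepsilon<1$, there are at most $(e/\varepsilon)^{\varepsilon k}$ sets $\Xi$ of size at most $\varepsilon k$. By Markov's inequality and a union bound, with probability at least $1-e^{-\varepsilon k}$ all of them satisfy
$$\frac\kappa2|Q(\Xi)|\le|Q(\Xi)\setminus A^*|+\varepsilon k\ln(e^2/\varepsilon).$$
Since $\varepsilon$ is arbitrary, (15) gives $|Q(\Xi_0)|=o(k)$.

The flows of $A^*\setminus(\Xi_0\cup Q(\Xi_0))$, taken in order, satisfy the hypothesis of (R). Hence $M_k\ge|A^*|-o(k)$. By the law of large numbers,
$$\liminf_{k\to\infty}\frac{M_k}k\ge\sum_{j=1}^{J-2}\big(1-e^{-\lambda(j-1)\delta}\big)\int_{(j+1)\delta}^{(j+2)\delta}\lambda e^{-\lambda(d-y)}\,dy .$$
As $J\to\infty$, the right side tends to $\int_0^d(1-e^{-\lambda y})\lambda e^{-\lambda(d-y)}dy=\beta^*$. ∎

### 7.2 Numerical Results

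The gap between $g_F$ and $g_L$ has a closed form when services are long compared with the deadline. Fix $\lambda$ and $d$, put $x=\lambda d$, and let $\mu\to0$. For either pair $(F,g)$ we have $\mu\,\mathbb E[F(S)]\le g\le\mu F(d)$. Also $V(d)=W(u^*)=r(u^*)$. Therefore
$$g_F\sim\frac{\mu^2}\lambda\big(x-\ln(1+x)\big),\qquad g_L\sim\frac{\mu^2}\lambda\big(x-1+e^{-x}\big). \tag{16}$$
Table 1 shows the resulting gain and the memory needed to collect all of it.

| $\lambda d$ | Gain $g_L/g_F-1$ as $\mu\to0$ | Coded positions per flow, $\beta^*$ | Native positions per flow, $1-e^{-\lambda d}$ |
|---|---|---|---|
| 0.5 | 12.7% | 0.090 | 0.393 |
| 1 | 19.9% | 0.264 | 0.632 |
| 2 | 26.0% | 0.594 | 0.865 |
| 3 | 27.0% | 0.801 | 0.950 |

*Table 1: The gain from cancellation and its memory cost.*

**Remark 3.** For small $\mu$, the gap does not depend on gating. Suppose destinations may also decode from later frames. A packet not carried by its first frame can be on time only if it is younger than $d$ at time $T$ and the next two service times sum to at most $d$. The latter event has probability at most $(\mu d)^2/2$.

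By Doob's $L^2$ inequality, the expected number of packets younger than $d$ at time $T$ is at most $\lambda dk+4\sqrt{\lambda k\,\mathbb E[T]}$. Later frames therefore add at most $\lambda(\mu d)^3/2+o(1)$ to the goodput per flow. By (16), $g_L-g_F$ has order $\mu^2$. So for fixed $\lambda,d$ and sufficiently small $\mu$, every policy with $M=o(k)$ stays bounded below $g_L$, whether or not it is gated.

## 8. Conclusions

We determined the limits of joint coding and skipping in a gated router with many symmetric flows and full side information. With the single position of [1], periodic clearing raises the goodput from $O(\sqrt k)$ to $kg_1$, and no code improves this leading term. Additional positions approach $g_F$ at the rate $M^{-2}$, and no sublinear buffer goes further. Reaching the unlimited-buffer goodput takes $\beta^*$ positions per flow, which syndrome storage achieves for payloads of at least $\log_2k$ bits.

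Three questions remain open: the exact limit for fixed $M\ge2$, the trade-off for $0<M/k<\beta^*$, and the exact limits without gating.
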